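# Limits on the accelerated convergence of traces in low-rank updates of functions of symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortinovis, Kressner, and Massei showed that polynomial Krylov methods approximate the trace of a symmetric low-rank update $f(A+R)-f(A)$ at twice the rate guaranteed for the update itself. We determine how large such a gain can be. Let $R$ have rank at most $b$ and let the spectra of $A$ and $A+R$ lie in $[-1,1]$. We consider all deterministic algorithms that access $A$ through $m$ block products or shifted block solves. The shifts lie outside the interval and may be chosen adaptively, and nonreal shifts count twice. For absolutely continuous $f$, the optimal worst-case error over all matrix sizes is exactly $b/2$ times the $L^1$ distance from $f'$ to the real rational functions $p/q^2$ with $\deg p\le 2m$ and $\deg q\le m$. For the square root of positive definite matrices, it follows that the trace converges no faster than the whole update does with optimal poles. For the exponential on $[-1,1]$ and positive rank-one updates, the optimal errors are $m^{-3m}e^{O(m)}$ for the trace and $m^{-2m}e^{O(m)}$ for the whole update. We also determine, within a factor 8, the worst-case trace error of the divide-and-conquer method for symmetric matrices and a prescribed list of poles.

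## 1 Introduction

Log-determinants, entropies, and the Estrada index of a graph are all traces of matrix functions. Their change under a low-rank modification,
$$
\tau(f):=\operatorname{tr}\big(f(A+R)-f(A)\big),
$$
is needed in network optimization [14]. It is also the quantity computed at each node when the divide-and-conquer (D&C) method of Cortinovis, Kressner, and Massei [8] is used for the trace of a function of a banded or hierarchically semiseparable (HSS) matrix. Throughout, $A$ and $R$ are real symmetric $n\times n$ matrices.

With $m$ polynomial Krylov steps, the update method of Beckermann, Kressner, and Schweitzer [5] is exact for polynomials of degree $m$. It is shown in [8, Theorems 2 and 3] that the trace of the computed update is exact up to degree $2m$, and that its error is at most $4n$ times the best uniform error of that degree. Rational Krylov subspaces often accelerate the update considerably [4]. However, the doubled rate was not observed for them in [8, Figure 1(c)]. This raises the question whether better poles, or a different algorithm, can deliver both accelerations at once.

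Rational Krylov approximations of quadratic forms are known to be exact for functions with a squared denominator; see, e.g., [6]. On the side of lower bounds, Dereziński, Epperly, and Meyer [9] relate the cost of estimating $\operatorname{tr}f(A)$ to polynomial approximation. Their result covers randomized algorithms, but it concerns matrix-vector products only and determines their number up to a constant factor. Our question is about this constant factor, and it involves shifted solves.

In this work we compute the optimal worst-case error for $\tau(f)$ among deterministic algorithms that use $m$ block products or solves (Theorem 5). The answer is an $L^1$ approximation problem for $f'$ with $m$ free *double* poles. We then analyze this problem in two cases.

- If $f'$ is a Markov function, doubling the poles gains nothing (Theorem 7). For the square root, no algorithm in our model beats, by more than a constant factor, the accuracy that the rational Krylov method attains for the entire update (Corollary 8).
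- For the exponential on $[-1,1]$, doubling the poles multiplies the convergence exponent by exactly $3/2$ (Theorem 11). The upper bound requires a real approximant $p/q^2$ that matches $e^x$ to order $3m$. We construct it by gluing cylinders to a slit plane.

The same tools give the worst-case trace error of the D&C method with prescribed poles, within a factor 8 (Theorem 6).

Several ingredients are classical. We use the spectral shift function [12] and the exponential transform from the Markov moment problem [13]. The adversary argument combines a resisting oracle in the style of Nemirovsky [15] with Bakhvalov's observation that adaptivity does not help for linear problems on symmetric convex sets [2]. Further sources are credited where they are used.

Section 2 extends the trace exactness result of [8] to rational Krylov subspaces. Section 3 contains the general lower bounds. Sections 4 and 5 treat the square root and the exponential, and Section 6 concludes.

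## 2 Traces of low-rank updates

After an affine change of variables, the spectra lie in $\mathbb E:=[-1,1]$. We write $R=BJB^T$ with $B\in\mathbb R^{n\times b}$ and a fixed matrix $J=\operatorname{diag}(\sigma_1,\dots,\sigma_b)$, which has $b_+$ entries $+1$ and $b_-=b-b_+$ entries $-1$. The pair $(A,B)$ is *admissible* if the spectra of $A$ and $A+R$ are contained in $\mathbb E$. The function $f:\mathbb E\to\mathbb R$ is absolutely continuous. We write $\Pi_s$ for the real polynomials of degree at most $s$, $\|\cdot\|_1$ for the norm of $L^1(\mathbb E)$, and $\|\cdot\|_S$ for the supremum norm on a set $S$.

A *pole list* consists of $m\ge1$ points $\xi_j\in(\mathbb C\cup\{\infty\})\setminus\mathbb E$ and is closed under conjugation, with multiplicities. It is encoded by $q(t):=\prod_{\xi_j\neq\infty}(t-\xi_j)$. For $s\in\{2m-1,2m\}$ we set
$$
\delta_s(f,q):=\min_{p\in\Pi_s}\Big\|f'-\frac p{q^2}\Big\|_1,
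\qquad
e_m(f):=\inf_q\delta_{2m}(f,q),
$$
where the infimum runs over all pole lists of length $m$. For comparison, $d_m^1(g)$ and $d_m^\infty(g)$ denote the $L^1$ and uniform distances on $\mathbb E$ from $g$ to the quotients of two polynomials in $\Pi_m$.

Let $U$ be an orthonormal basis of the space spanned by the columns of $r(A)B$ for $r\in\Pi_{m-1}/q$. The rational Krylov method of [4] uses
$$
f(A+R)-f(A)\approx U\big(f(U^T(A+R)U)-f(U^TAU)\big)U^T. \tag{1}
$$
For $f$ analytic on $\mathbb E$, its spectral-norm error is at most $4\min_{r\in\Pi_m/q}\|f-r\|_{\mathbb E}$ [4, Theorem 4.5]. With the poles of a best rational approximant, this bound equals
$$
4\,d_m^\infty(f). \tag{2}
$$
We denote the trace of the right-hand side of (1) by $\tau_m(f)$.

### 2.1 The spectral shift function

Let $\eta(t)$ be the number of eigenvalues of $A$ in $(-\infty,t]$ minus the corresponding number for $A+R$. For a measure or a density $\nu$ on $\mathbb E$, put $\widehat\nu(z):=\int(t-z)^{-1}d\nu(t)$. With $G(z):=B^T(A-zI)^{-1}B$, we have
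$$
-b_-\le\eta\le b_+,\qquad
\tau(f)=\int_{\mathbb E}f'\eta,\qquad
\det\big(I+JG(z)\big)=e^{\widehat\eta(z)}. \tag{3}
$$
The inequalities are Weyl's. The two identities follow by pairing the eigenvalues of $A$ and $A+R$, since the determinant equals $\det(A+R-zI)/\det(A-zI)$.

Fix a pole list. The *$s$-jet* of a function that is analytic outside $\mathbb E$, including at infinity, consists of

- its Taylor coefficients of order less than $2\nu$ at each finite pole of multiplicity $\nu$;
- its coefficients of $z^0,z^{-1},\dots,z^{-(s+1-2\deg q)}$ at infinity.

By partial fractions, knowing the $s$-jet of $\widehat\nu$ is equivalent to knowing $\int r\,d\nu$ for all $r\in\Pi_s/q^2$. The jet of a product, a determinant, or an exponential is determined by the jets of its arguments.

**Lemma 1.** *If two admissible pairs, possibly of different sizes, have the same matrices $B^Tr(A)B$ for all $r\in\Pi_s/q^2$, then they have the same integrals $\int r\eta$ for all $r\in\Pi_s/q^2$.*

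*Proof.* The two functions $G$ have the same $s$-jet. By (3), so do the two functions $e^{\widehat\eta}$. It remains to check that the branches of the logarithm agree. At infinity $\widehat\eta$ vanishes, and at a real pole it is real.

For $\operatorname{Im}z>0$, the matrix $J+G(z)$ is invertible and has positive semidefinite imaginary part. Its eigenvalues are therefore nonzero and lie in the closed upper half-plane. With the logarithm cut along the negative imaginary axis,
$$
\widehat\eta(z)=\operatorname{tr}\log(J+G(z))-\operatorname{tr}\log J.
$$
Indeed, both sides are analytic in the upper half-plane, have the same exponential, and tend to zero at infinity. Thus $G(z)$ determines $\widehat\eta(z)$. The lower half-plane follows by conjugation. ∎

### 2.2 Exactness and convergence for rational Krylov subspaces

**Theorem 2.** *For every admissible pair and every pole list,*
$$
|\tau(f)-\tau_m(f)|\le b\,\delta_{2m-1}(f,q).
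$$
*In particular, the trace is exact whenever $f'\in\Pi_{2m-1}/q^2$.*

*Proof.* The compressed pair $(U^TAU,U^TB)$ is admissible; let $\eta_m$ be its spectral shift function. By [4, Lemma 3.2],
$$
r(A)B=U\,r(U^TAU)\,U^TB\qquad\text{for all }r\in\Pi_{m-1}/q.
$$
The space $\Pi_{2m-1}/q^2$ is spanned by the products $r_1r_2$ and $r_1tr_2$ with $r_1,r_2\in\Pi_{m-1}/q$. Hence the two pairs satisfy the hypothesis of Lemma 1 with $s=2m-1$. For every $r\in\Pi_{2m-1}/q^2$ we obtain
$$
\tau(f)-\tau_m(f)=\int_{\mathbb E}(f'-r)(\eta-\eta_m),
$$
and $|\eta-\eta_m|\le b$ by (3). ∎

The doubled exactness of [8] thus persists for rational Krylov subspaces, as a property of $f'$.

## 3 Lower bounds for the trace

### 3.1 Two sets that the poles cannot distinguish

**Lemma 3.** *Given $f$, $m$, and $\varepsilon>0$, there is an integer $N\ge m$ with the following property. For every pole list of length $m$ there is a piecewise constant $h:\mathbb E\to\{-1,1\}$, with at most $N$ sign changes, such that*
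$$
\int_{\mathbb E}rh=0\quad\text{for all }r\in\Pi_{2m}/q^2,
\qquad
\int_{\mathbb E}f'h\ge\delta_{2m}(f,q)-\varepsilon .
$$

*Proof.* Choose a polynomial $g$ of exact degree $K>2m$ with $\|f'-g\|_1\le\varepsilon/2$, and set $N:=K+2m$. Let $r_0$ be a best $L^1$ approximant to $g$ from $\Pi_{2m}/q^2$. Then $g-r_0$ has at most $N$ zeros. Differentiating the $L^1$ norm at its minimizer shows that $h:=\operatorname{sign}(g-r_0)$ annihilates $\Pi_{2m}/q^2$. Finally,
$$
\int f'h\ge\int gh-\frac\varepsilon2=\|g-r_0\|_1-\frac\varepsilon2\ge\delta_{2m}(f,q)-\varepsilon. \qquad∎
$$

Up to finitely many points, each set $S_\pm:=\{h=\pm1\}$ is a union of at most $N+1$ disjoint closed intervals. Both sets have length 1, because $\int h=0$. For such a union $S=\bigcup_i[\alpha_i,\beta_i]$ we put
$$
P_S(z):=\exp\int_S\frac{dt}{t-z}=\prod_i\frac{\beta_i-z}{\alpha_i-z}=1+\sum_i\frac{c_i}{\alpha_i-z}. \tag{4}
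$$
Since the endpoints interlace, $c_i>0$. Expansion at infinity gives $\sum_ic_i=|S|$. Similarly, $1/P_S(z)=1-\sum_ic_i'/(\beta_i-z)$ with $c_i'>0$.

The indicator function of $S_\pm$ is $(1\pm h)/2$. Therefore
$$
P_{S_+},\quad P_{S_-},\quad\text{and}\quad
P_*(z):=\exp\Big(\frac12\int_{\mathbb E}\frac{dt}{t-z}\Big)=\sqrt{\frac{z-1}{z+1}}
\quad\text{have the same $2m$-jet.} \tag{5}
$$
The function $P_*$ does not depend on the poles. This is what allows us to handle adaptively chosen poles.

### 3.2 The optimal error of black-box algorithms

Fix an integer $\ell\ge b$. An *$m$-step algorithm* of width $\ell$ knows $f$, $J$, $n$, and $B$, and accesses $A$ only through queries. A query consists of a pole $\xi\notin\mathbb E$ and a block $X\in\mathbb R^{n\times\ell}$. The answer is $(A-\xi I)^{-1}X$, or $AX$ if $\xi=\infty$. A nonreal query also yields the answer for $\bar\xi$ and counts as two steps, in agreement with the length of a pole list. At most $m$ steps are allowed.

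The queries and the output are arbitrary deterministic functions of the information available, in exact arithmetic. The *worst-case error* is the supremum of the error over admissible pairs of all sizes $n$.

**Lemma 4.** *Let $\mu_1,\dots,\mu_b$ be finite positive measures on $\mathbb E$, let $H:=\bigoplus_iL^2(\mu_i)$, and let $n\ge m\ell+b(m+1)$. For every $m$-step algorithm there are a pole list of length $m$, a subspace $Z\subset\mathbb R^n$ with $\dim Z\le m\ell$, and a linear isometry*
$$
\Phi:V\to Z^\perp,\qquad V:=(\Pi_m/q)^b\subset H,
$$
*with the following property. Let the $i$th column of $B$ be the image under $\Phi$ of the function that equals 1 in component $i$ and 0 in the others. Then the algorithm returns the same output on all pairs $(\Psi M\Psi^T,B)$ in which*

- *$M$ is multiplication by $t$ on $H':=\bigoplus_iL^2(\mu_i')$, for finitely supported positive measures $\mu_i'$ on $\mathbb E$ that give the same integrals as $\mu_i$ on $\Pi_{2m}/q^2$;*
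- *$\Psi:H'\to Z^\perp$ is an isometry that agrees with $\Phi$ on $V$.*

The condition on $\mu_i'$ says that $H$ and $H'$ induce the same inner product on $V$. Hence such a $\Psi$ exists whenever $\dim H'\le n-m\ell$.

*Proof.* We answer the queries without fixing $A$. After $j$ steps, let $q_j$ encode the poles used so far and let $V_j:=(\Pi_j/q_j)^b\subset H$. These spaces are nested. We maintain an isometry $\Phi:V_j\to\mathbb R^n$ and a subspace $Z\perp\Phi V_j$. Initially $Z=\{0\}$ and $\Phi$ is any isometry on $V_0$. This fixes $B$.

Given a query $(\xi,X)$, write each column of $X$ as $\Phi v+y$ with $v\in V_j$ and $y\perp\Phi V_j$, and add $y$ to $Z$. Append $\xi$ to the list, together with $\bar\xi$ if $\xi$ is not real. Extend $\Phi$ isometrically to the enlarged space, keeping its range orthogonal to $Z$. The bound on $n$ leaves room for this. With $\Phi$ extended complex-linearly, answer
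$$
\Phi\Big(\frac v{t-\xi}\Big)-\frac y\xi\quad\text{if }\xi\ne\infty,
\qquad
\Phi(tv)\quad\text{if }\xi=\infty .
$$
When the algorithm stops, complete the list to length $m$ and extend $\Phi$ once more.

Every matrix $A=\Psi M\Psi^T$ in the statement vanishes on $Z$ and satisfies $A\Psi=\Psi M$. It therefore produces exactly these answers. ∎

**Theorem 5.** *Let $f$ be absolutely continuous on $\mathbb E$. For every signature matrix $J$ of size $b$ and every width $\ell\ge b$, the infimum over deterministic $m$-step algorithms of the worst-case error in $\tau(f)$ equals*
$$
\frac b2\,e_m(f).
$$
*If the pole list is prescribed, the infimum equals $\frac b2\,\delta_{2m}(f,q)$.*

*Proof.* For the upper bound, fix a pole list. Starting from $B$, apply each pole repeatedly according to its multiplicity. For a nonreal pole, use the imaginary part of each answer as the next block. By partial fractions, these $m$ steps give $r(A)B$ for all $r\in\Pi_m/q$. Inner products then give $B^Tr(A)B$ for all $r\in\Pi_{2m}/q^2$. By Lemma 1, these data determine $\int r\eta$ for a best $L^1$ approximant $r\in\Pi_{2m}/q^2$ of $f'$. Return
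$$
\int_{\mathbb E}r\eta+\frac{b_+-b_-}2\int_{\mathbb E}(f'-r).
$$
By (3), $|\eta-(b_+-b_-)/2|\le b/2$, so the error is at most $\frac b2\delta_{2m}(f,q)$.

For the lower bound, fix $\varepsilon>0$, take $N$ from Lemma 3, and let $n:=m\ell+b(N+1)$. Apply Lemma 4 with
$$
d\mu_i:=\frac1\pi\Big(\frac{1-t}{1+t}\Big)^{\sigma_i/2}dt,
\qquad\text{for which}\qquad
1+\sigma_i\widehat\mu_i=P_*^{\sigma_i}.
$$
This produces a pole list. If the poles are prescribed, we complete the list with the unused prescribed poles. Let $h$ and $S_\pm$ belong to this list.

For $S\in\{S_+,S_-\}$, the equation $1+\sigma_i\widehat{\mu'_i}=P_S^{\sigma_i}$ defines a positive measure $\mu_i'$ with at most $N+1$ atoms, by (4) and the formula for $1/P_S$. By (5), it gives the same integrals as $\mu_i$ on $\Pi_{2m}/q^2$. On $L^2(\mu_i')$, the eigenvalues of $M$ are the poles of $P_S^{\sigma_i}$, and the eigenvalues of $M+\sigma_i\langle\cdot,1\rangle1$ are its zeros. All of them lie in $\mathbb E$, and this component contributes $\sigma_i\int_Sf'$ to $\tau(f)$.

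Form one admissible pair by taking $S=S_{\sigma_i}$ in component $i$, and another by taking $S=S_{-\sigma_i}$. The algorithm returns the same number for both pairs, whereas their values of $\tau(f)$ differ by
$$
b\int_{\mathbb E}f'h\ge b\big(\delta_{2m}(f,q)-\varepsilon\big).
$$
On one of the pairs, the error is at least half of this. Since $\delta_{2m}(f,q)\ge e_m(f)$, letting $\varepsilon\to0$ proves both claims. ∎

For $q=1$, the optimal error with $m$ block products is $\frac b2\min_{p\in\Pi_{2m}}\|f'-p\|_1$. The bound of Theorem 2 for the method of [8] misses this value only by a factor 2 and one degree.

### 3.3 The trace error of the D&C algorithm

The D&C method [8, Algorithm 2] recursively writes
$$
A=\begin{bmatrix}A_{11}&0\\0&A_{22}\end{bmatrix}+\begin{bmatrix}0&A_{12}\\A_{12}^T&0\end{bmatrix}
$$
along a perfect binary tree of depth $L\ge1$. It approximates $\operatorname{tr}f(A)$ by adding the exact traces at the leaves and the values $\tau_m(f)$ at the other nodes. We assume that the same pole list is used at every node and that the starting block spans the range of the off-diagonal part.

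Let $\mathcal E_{k,L}(f,q)$ be the supremum of the absolute trace error over symmetric matrices of all sizes, with spectrum in $\mathbb E$, for which all the blocks $A_{12}$ have rank at most $k$. For $q=1$, the bound in [8, Corollary 9] is $4nL\min_{p\in\Pi_{2m}}\|f-p\|_{\mathbb E}$.

**Theorem 6.** *For every absolutely continuous $f$, every pole list, and all $k,L\ge1$,*
$$
k\,2^{L-2}\,\delta_{2m}(f,q)\le\mathcal E_{k,L}(f,q)\le2k\,(2^L-1)\,\delta_{2m}(f,q).
$$
*The lower bound already holds for matrices of HSS rank at most $k$.*

*Proof.* At a node, write $A_{12}=B_1B_2^T$ with factors of full column rank. The Krylov subspace is the direct sum of those for $(A_{11},B_1)$ and $(A_{22},B_2)$. With $G_i(z):=B_i^T(A_{ii}-zI)^{-1}B_i$, a Schur complement gives
$$
e^{\widehat\eta}=\det(I-G_1G_2),
$$
and the same formula holds after compression.

As in the proof of Theorem 2, compression preserves the $(2m-1)$-jets of $G_1$, $G_2$, and $\widehat\eta$. Both $G_i$ vanish at infinity, so one further coefficient at infinity is preserved for $G_1G_2$, and hence for $\widehat\eta$. Thus $\eta-\eta_m$ annihilates $\Pi_{2m}/q^2$. Since $|\eta-\eta_m|\le2k$, the node contributes an error of at most $2k\,\delta_{2m}(f,q)$. There are $2^L-1$ such nodes.

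For the lower bound, take $S=S_\pm$ from Section 3.1, put $v_i:=\sqrt{(1+\alpha_i)c_i}$, and define
$$
A_S:=\begin{bmatrix}D&v\\v^T&0\end{bmatrix},\qquad D:=\operatorname{diag}(\alpha_i).
$$
From (4) and $\sum_ic_i=1$ we get
$$
-z-v^T(D-zI)^{-1}v=(-1-z)P_S(z). \tag{6}
$$
Hence the eigenvalues of $A_S$ are $-1$ and the $\beta_i$. The exact trace update for the displayed partition is $f(-1)-f(0)+\int_Sf'$.

By (5) and (6), the numbers $v^Tr(D)v$ for $r\in\Pi_{2m-1}/q^2$ are the same for $S_+$ and $S_-$. They determine the compressions of $D$ and $v$ up to an orthogonal change of basis, so $\tau_m(f)$ is the same in both cases. For one of the two matrices, the error is therefore at least $(\delta_{2m}(f,q)-\varepsilon)/2$.

Place the direct sum of $k$ copies of this matrix, with the $k$ blocks $D$ ordered first, at each of the $2^{L-1}$ parents of leaves. Set all higher couplings to zero. The resulting matrix has HSS rank at most $k$, and the $k2^{L-1}$ identical errors add up. Now let $\varepsilon\to0$. ∎

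## 4 The square root and related functions

Since $p/q=pq/q^2$, we always have
$$
d^1_{2m}(f')\le e_m(f)\le d^1_m(f').
$$
A doubled rate would correspond to the left-hand side. We now show that equality holds on the right whenever
$$
\pm f'(x)=c+\int_{-\infty}^{-z_0}\Big(\frac1{z-x}-\frac1z\Big)d\rho(z),\qquad z_0>1, \tag{7}
$$
where $\rho$ is a positive measure with infinite support and $\int z^{-2}d\rho<\infty$. This covers the case in which $f'$ is a Markov function of such a measure. Examples are $(x+z_0)^a$ for $0<a<2$, $a\ne1$, and the entropy function $(x+z_0)\log(x+z_0)$.

The proof uses Gonchar's error formula for rational interpolants and the extremal property of their denominators; see [3, (2.3)–(2.4)]. Comparisons with integrals of squared Blaschke products go back to Andersson [1]. We derive the versions that we need.

**Theorem 7.** *Let $f$ satisfy (7) and put $u_0:=z_0-\sqrt{z_0^2-1}$. Then*
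$$
e_m(f)=d_m^1(f')
\qquad\text{and}\qquad
\frac\pi4(1-u_0)^2\,d_m^\infty(f')\le e_m(f)\le2\,d_m^\infty(f').
$$

*Proof.* Let $g$ be the right-hand side of (7). Let $\omega$ be monic of degree $2m+1$, with all its zeros in $\mathbb E$. For $x\in\mathbb E$ we have $\omega(z)(z-x)>0$ on the support of $\rho$, so
$$
\langle v_1,v_2\rangle_x:=\int\frac{v_1(z)v_2(z)}{\omega(z)(z-x)}\,d\rho(z)
$$
is an inner product on $\Pi_m$. Put $E_q(x):=\omega(x)\langle q,q\rangle_x/q(x)^2$. For fixed $z$, the quotient $\big(q(x)^2\omega(z)-\omega(x)q(z)^2\big)/(z-x)$ is a polynomial in $x$ of degree at most $2m$. Hence $g-E_q\in\Pi_{2m}/q^2$. In other words, $E_q$ is the error of the unique interpolant from this space at the zeros of $\omega$. It vanishes nowhere else on $\mathbb E$, so $g\notin\Pi_{2m}/q^2$.

*Removing the double poles.* Choose a nonzero $Q\in\Pi_m$ with $\int Qv\,d\rho/\omega=0$ for all $v\in\Pi_{m-1}$. Its degree is $m$, since otherwise $v=Q$ gives a contradiction. It has no zero $x\in\mathbb E$, since otherwise $v(z)=Q(z)/(z-x)$ gives a contradiction. Orthogonality yields
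$$
\langle Q,v\rangle_x=v(x)\langle Q,1\rangle_x\qquad\text{for all }v\in\Pi_m .
$$
We use this with $v=Q$ and $v=q$. The Cauchy–Schwarz inequality then gives $\langle Q,Q\rangle_x/Q(x)^2\le\langle q,q\rangle_x/q(x)^2$, that is,
$$
|E_Q(x)|\le|E_q(x)|\qquad\text{for all }x\in\mathbb E. \tag{8}
$$
Moreover, $Q(g-E_Q)=Qg-\omega\langle Q,1\rangle_x$ is a polynomial in $x$, because $z-x$ divides $Q(x)\omega(z)-\omega(x)Q(z)$. Its degree is at most $m$, since $g-E_Q\in\Pi_{2m}/Q^2$. Therefore $g-E_Q\in\Pi_m/Q$.

*The $L^1$ identity.* Let $r$ be a best $L^1$ approximant to $g$ from $\Pi_{2m}/q^2$. The function $g-r$ is analytic on $\mathbb E$ and not identically zero, so its sign annihilates $\Pi_{2m}/q^2$. It must therefore change sign at least $2m+1$ times. Take $2m+1$ of these points as the zeros of $\omega$. Then $g-r=E_q$, and (8) gives $d_m^1(g)\le\delta_{2m}(f,q)$. This holds for all $q$, so $e_m(f)=d^1_m(f')\le2d_m^\infty(f')$.

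*The uniform bound.* Write $z=(u+1/u)/2$ with $|u|\le1$. Let $u_j$ correspond to $\xi_j$, and put
$$
\mathcal B(u):=\prod_{j=1}^m\frac{u-u_j}{1-\bar u_ju},
\qquad
T:=\frac12\Big(u\mathcal B^2+\frac1{u\mathcal B^2}\Big).
$$
The function $T$ is invariant under $u\mapsto1/u$, and its zeros satisfy $|u|=1$. As a function of $z$, it is therefore a constant multiple of $\omega/q^2$ for some $\omega$ of the kind considered above. We have $|T|\le1$ on $\mathbb E$. On the support of $\rho$, both $u$ and $\mathcal B$ are real, and
$$
|u|\le u_0,\qquad\frac1{|T|}\le2|u|\mathcal B^2,\qquad
\operatorname{dist}(z,\mathbb E)=\frac{(1-|u|)^2}{2|u|}.
$$
For this $\omega$, (8) gives
$$
d_m^\infty(g)\le\|E_q\|_{\mathbb E}\le\frac4{(1-u_0)^2}\int u^2\mathcal B^2\,d\rho. \tag{9}
$$

On the other hand, $u^2\mathcal B^2$ is analytic in $z$ outside $\mathbb E$, real for real $z\notin\mathbb E$, and bounded by 1. Its $2m$-jet vanishes. By Cauchy's formula it equals $\widehat h/\pi$, where $h$ is the imaginary part of its boundary value from above. Thus $|h|\le1$ and $h$ annihilates $\Pi_{2m}/q^2$. It follows that
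$$
\delta_{2m}(f,q)\ge\Big|\int_{\mathbb E}gh\Big|=\pi\int u^2\mathcal B^2\,d\rho. \tag{10}
$$
Combining (9) and (10) and taking the infimum over $q$ completes the proof. ∎

For prescribed poles, (9) and (10) show that the optimal trace error is governed by the *square* of a Blaschke product. The usual bound for the whole update of a Markov function contains only the first power [4, Theorem 4.6]. By (8), however, well-chosen simple poles already achieve the square.

In the next result, the interval $[z_0-1,z_0+1]$ represents, after scaling, any positive spectral interval.

**Corollary 8.** *For every $z_0>1$ there is a constant $c>0$ such that every deterministic $m$-step algorithm for $\tau(f)$ has worst-case error at least*
$$
c\,b\,d_m^\infty(f)\quad\text{for }f(x)=(x+z_0)^{1/2},
\qquad
c\,b\,d_{m+1}^\infty(f)\quad\text{for }f(x)=(x+z_0)^{-1/2}.
$$

*Proof.* Let $\varphi(x):=(x+z_0)^{1/2}$. It satisfies (7), and $2\varphi'=1/\varphi$. We claim that
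$$
d_m^\infty(\varphi)\le2\|\varphi\|_{\mathbb E}^2\,d_m^\infty(1/\varphi).
$$
Indeed, if $r$ approximates $1/\varphi$ with error at most $1/(2\|\varphi\|_{\mathbb E})$, we approximate $\varphi$ by $1/r$; otherwise we approximate it by zero. Theorems 5 and 7 now give the first bound.

For $f=1/\varphi$ we have $(x+z_0)f'=-\varphi'$. Multiplying an approximant of $f'$ by $x+z_0$ shows that $e_{m+1}(\varphi)\le(1+z_0)e_m(f)$. By Theorem 7, $e_{m+1}(\varphi)$ is at least a constant times $d_{m+1}^\infty(f)$. ∎

In view of (2), and up to a constant factor in the error, restricting attention to the trace saves no solves for the square root and at most one for the inverse square root. By Theorem 6, the same lower bounds hold for the D&C trace error with any pole list, with $k2^{L-1}$ in place of $b$.

## 5 The exponential

For the exponential, double poles do help. In this section $C$ denotes absolute constants, whose values may change from line to line.

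### 5.1 A lower bound for approximation with double poles

It is known from the theory of order stars that the number of distinct poles limits the order of contact with $e^x$ [17]. We need a quantitative statement on an interval.

**Lemma 9.** *Let $I:=[-1,0]$ and $j\in\{1,2\}$. For all sufficiently large $m$, all $q\in\Pi_m$, and all $p\in\Pi_{jm}$,*
$$
\|q^je^x-p\|_{L^1(I)}\ge(Cm)^{-(j+1)m}\,\|q\|_I^j .
$$

*Proof.* Normalize $\|q\|_I=1$ and put $\theta:=\|q^je^x-p\|_{L^1(I)}+1/(4m)!$. The last term is negligible compared with $(Cm)^{-3m}$, so it suffices to bound $\theta$ from below. We may assume that $\theta\le m^{-3}$. Consider
$$
W:=p'q-jpq'-pq,\qquad\deg W\le(j+1)m.
$$

We first show that $W$ is small on $I$. Let $T$ be the Taylor polynomial of $e^x$ of degree $4m$, and let $g:=p-q^jT\in\Pi_{6m}$. Then $\|g\|_{L^1(I)}\le\theta$. The inequalities of Nikolskii and Markov give
$$
\|g\|_I\le Cm^2\theta,\qquad\|g'\|_I\le Cm^4\theta,\qquad\|q'\|_I\le2m^2 .
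$$
Since $W=g'q-jgq'-gq+q^{j+1}(T'-T)$, we obtain $\|W\|_I\le Cm^4\theta$. Evaluating $p=g+q^jT$ at a point where $|q|=1$ also shows that $\|pq\|_I\ge1/4$ for large $m$.

We next find a point at which $W$ is not small. Let $\Sigma(z):=\sum_a|z-a|^{-1}$, where $a$ runs over the at most $3m$ zeros of $pq$, with multiplicity. The mean of $|z-a|^{-1}$ over a disc of radius $\varrho$ is at most $2/\varrho$. Hence there is a point $z_1$ with $|z_1|\le24m$ and $\Sigma(z_1)\le1/4$. At this point,
$$
\Big|\frac W{pq}\Big|=\Big|\frac{p'}p-j\frac{q'}q-1\Big|\ge\frac12 .
$$
For $x\in I$ we also have
$$
\frac{|pq(x)|}{|pq(z_1)|}\le\prod_a\Big(1+\frac{|x-z_1|}{|z_1-a|}\Big)\le e^{25m\Sigma(z_1)}\le e^{7m}.
$$
Thus $|W(z_1)|\ge e^{-7m}/8$. Bernstein's bound on the growth of a polynomial outside an interval gives
$$
|W(z_1)|\le(100m)^{(j+1)m}\|W\|_I .
$$
Together these estimates yield $\theta\ge(Cm)^{-(j+1)m}$. ∎

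### 5.2 An approximant of order $3m$ with $m$ double poles

The conditions $q^2e^x-p=O(x^{3m+1})$ are nonlinear in $q$. We solve them by first constructing the Riemann surface on which $e^xq^2/p$ is defined. Gluing half-cylinders to a slit plane is a standard way to prescribe the residues of a differential; see Gendron and Tahar [11], who build on work of Boissy. Their Theorem 1.5 implies the existence of complex solutions. We need a real solution together with quantitative bounds.

**Lemma 10.** *For every even $m\ge2$ there are real polynomials $p$ and $q$, of degrees $2m$ and $m$ and without real zeros, such that*
$$
e^x-\frac{p(x)}{q(x)^2}=O(x^{3m+1})\quad(x\to0),
\qquad
\Big\|e^x-\frac p{q^2}\Big\|_{\mathbb E}\le\Big(\frac Cm\Big)^{3m}.
$$

*Proof.* *Step 1: the surface.* Let $\Omega$ be the extended $w$-plane slit along $[-2\pi im,2\pi im]$. Divide the right bank of the slit into $m$ segments of length $4\pi$, and the left bank into $2m$ segments of length $2\pi$. Including the two tips, there are $3m$ division points, and all of them lie in $2\pi i\mathbb Z$.

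To each segment of the right bank, attach the horizontal half-strip that extends from it to the left. To each segment of the left bank, attach the half-strip that extends to the right. The half-strips are separate sheets, disjoint from $\Omega$. In each of them, identify the two horizontal sides by translation and add a point at the infinite end. Each half-strip becomes a closed unit disc. Its coordinate is $e^{w/2}$ for the right bank and $e^{-w}$ for the left bank.

All division points are thereby identified with one point $o$. The result is a closed orientable surface $\mathcal X$ with one vertex, $3m$ edges, and $3m+1$ faces, so it is a sphere. At $o$, the tips contribute an angle $2\pi$ each. The other $3m-2$ corners of $\Omega$ and the $3m$ discs contribute $\pi$ each. The total angle is $2\pi(3m+1)$. We therefore take $\zeta$ with $\zeta^{3m+1}=w-w_0$ as the coordinate at $o$, where $w_0$ is the division point of the sector concerned. This makes $\mathcal X$ a Riemann surface.

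*Step 2: the rational function.* By uniformization there is a unique conformal map $x$ from $\mathcal X$ onto the Riemann sphere with
$$
x(o)=0,\qquad x=w+\gamma+O(1/w)\quad\text{at }\infty\in\Omega
$$
for some constant $\gamma$. The function $F:=e^w$ is well defined and meromorphic on $\mathcal X\setminus\{\infty\}$. It has double zeros at the centres of the $m$ right-bank discs, simple poles at the centres of the $2m$ left-bank discs, and no other zeros or poles. Near $o$ it equals $\exp(\zeta^{3m+1})$. Since $Fe^{-x}\to e^{-\gamma}$ at infinity, $Fe^{-x}$ is a rational function of $x$. Thus
$$
F=e^x\,\frac{q(x)^2}{p(x)}=1+O(x^{3m+1}),
$$
where $q$ is monic of degree $m$, and $p$ has degree $2m$ and leading coefficient $e^\gamma$.

Conjugation of $w$ is an anticonformal involution of $\mathcal X$ that fixes $o$ and $\infty$. By uniqueness, it corresponds to conjugation of $x$. Hence $\gamma$, $p$, and $q$ are real.

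Because $m$ is even, $w=0$ is a division point on both banks. The two real half-axes of $\Omega$, together with $o$ and $\infty$, therefore form a simple closed curve. The map $x$ sends this curve injectively into, and hence onto, $\mathbb R\cup\{\infty\}$. It follows that $p$ and $q$ have no real zeros, and that
$$
F=e^w\text{ is a positive increasing function of }x\in\mathbb R. \tag{11}
$$

*Step 3: the zeros of $p$ and $q$.* The map $w=\pi m(u-1/u)$ sends $|u|>1$ conformally onto $\Omega$. The function
$$
\psi(u):=\frac{x}{\pi m}=u+\frac\gamma{\pi m}+O(1/u)
$$
is univalent there and omits 0. By Bieberbach's inequality, every value omitted by such a function lies within distance 2 of its constant term [16, Chapter 1]. Hence $|\gamma|\le2\pi m$, and $|x|\le4\pi m$ on $\mathcal X\setminus\Omega$. In particular, all zeros of $p$ and $q$ have modulus at most $4\pi m$.

We also need a lower bound for $|q(0)|$. On the banks, the function $\lambda:=\log(4\pi m/|x|)$ is nonnegative. It is continuous except for logarithmic singularities at the division points, which do not affect the following mean value identities. Since $\log|\psi(u)/u|$ is harmonic in $|u|>1$ and vanishes at infinity,
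$$
\int_0^{2\pi}\lambda\,d\vartheta=2\pi\log4,\qquad u=e^{i\vartheta}.
$$
Let $\xi_j$ be the zero of $q$ in the disc attached to the $j$th segment $\Gamma_j$ of the right bank. The mean value property in that disc gives
$$
\log\frac{4\pi m}{|\xi_j|}=\frac1{4\pi}\int_{\Gamma_j}\lambda\,|dw|.
$$
On the banks, $|dw|\le2\pi m\,d\vartheta$. Summing over $j$, we find $\sum_j\log(4\pi m/|\xi_j|)\le\pi m\log4$. Therefore
$$
|q(0)|\ge(4^{1-\pi}\pi m)^m\ge(m/7)^m. \tag{12}
$$

*Step 4: the error.* The entire function
$$
g:=e^xq^2-p=e^xq^2(1-1/F)
$$
has a zero of order $3m+1$ at the origin. By Step 3, $|g|\le2e^{2\pi m}(14m)^{2m}$ on $|x|=m$. The Schwarz lemma gives $|g(x)|\le(C/m)^m$ for $|x|\le2$.

By the extremal property of Chebyshev polynomials, there are points $x_+\in[1,2]$ and $x_-\in[-2,-1]$ with $|q(x_\pm)|\ge6^{-m}|q(0)|$. Together with (12), this yields
$$
|1-1/F(x_\pm)|\le(C/m)^{3m}.
$$
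By (11), the same bound holds on all of $[x_-,x_+]\supset\mathbb E$. Since $e^x-p/q^2=e^x(1-1/F)$, the proof is complete. ∎

### 5.3 Optimal convergence rates

**Theorem 11.** *Let $f=\exp$ on $[-1,1]$. Then $e_m(f)=m^{-3m}e^{O(m)}$ as $m\to\infty$. For $J=1$ and any width $\ell$, the infimum of the worst-case error over deterministic $m$-step algorithms is*
$$
m^{-3m}e^{O(m)}\quad\text{for }\tau(f),
\qquad
m^{-2m}e^{O(m)}\quad\text{for }f(A+R)-f(A)\text{ in the spectral norm}.
$$

*Proof.* Lemma 9 with $j=2$ bounds $e_m(f)$ from below, because
$$
\|e^x-p/q^2\|_1\ge\|q^2e^x-p\|_{L^1(I)}/\|q\|_I^2.
$$
Lemma 10 bounds it from above for even $m$, and $e_m\le e_{m-1}$ covers odd $m$. The statement about $\tau(f)$ now follows from Theorem 5.

For the whole update, the upper bound follows from (2) and the result of Braess [7] that
$$
d_m^\infty(\exp)\sim\frac{4^{-m}(m!)^2}{(2m)!\,(2m+1)!}.
$$
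Here (1) is an $m$-step algorithm, since $U$ and $AU$ are determined by the blocks $r(A)B$ for $r\in\Pi_m/q$.

For the lower bound, let $\mu$ put equal masses on $K>m+1$ equispaced points of $I$, normalized by $\int(1-t)^{-1}d\mu=1$. Its total mass is at least 1. Choose $K$ so large that $\|\cdot\|_{L^2(\mu)}\ge\frac12\|\cdot\|_{L^1(I)}$ on the finite-dimensional space $e^t\Pi_m+\Pi_{m+1}$.

On $L^2(\mu)$, the operator $M_1:=M+\langle\cdot,1\rangle1$ has the eigenvalue 1 with eigenvector $y:=1/(1-t)$, and $\|y\|\le1$. Its other eigenvalues lie in $I$ by interlacing. The update $\Delta:=e^{M_1}-e^M$ satisfies $\Delta y=(e-e^t)/(1-t)$.

Apply Lemma 4 with $\mu_1=\mu_1'=\mu$ and $n=m\ell+2K$. Choose two extensions $\Psi_1,\Psi_2$ of $\Phi$ that map $V^\perp\subset L^2(\mu)$ to mutually orthogonal subspaces. They give two admissible pairs on which the algorithm has the same output. The exact updates are $\Psi_i\Delta\Psi_i^T$. For a unit vector $v\in V^\perp$ we have $\Psi_2^T\Psi_1v=0$, so
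$$
\|\Psi_1\Delta\Psi_1^T-\Psi_2\Delta\Psi_2^T\|_2\ge\|\Delta v\|\ge|\langle v,\Delta y\rangle|.
$$
The maximum of the right-hand side over $v$ is the distance from $\Delta y$ to $V=\Pi_m/q$. For $p\in\Pi_m$, put $\widetilde p:=eq-(1-t)p\in\Pi_{m+1}$. Then
$$
\Big\|\Delta y-\frac pq\Big\|_{L^2(\mu)}
=\Big\|\frac{qe^t-\widetilde p}{(1-t)q}\Big\|_{L^2(\mu)}
\ge\frac{\|qe^t-\widetilde p\|_{L^1(I)}}{4\|q\|_I}.
$$
By Lemma 9 with $j=1$ and $m+1$ in place of $m$, this is at least $m^{-2m}e^{-Cm}$ for large $m$. On one of the two pairs, the error is at least half of that amount. ∎

## 6 Conclusions

We have reduced the optimal approximation of the trace of a symmetric low-rank update to $L^1$ approximation of $f'$ with double poles. The doubled exactness found in [8] holds for every pole list, but it does not generally double the rate attained with optimal poles. The gain in the convergence exponent disappears for the square root, and it is $3/2$ for the exponential on $[-1,1]$. The same approximation problem determines the worst-case trace error of the D&C method within a factor 8.

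Theorems 5 and 11 and Corollary 8 concern deterministic algorithms with black-box access to $A$. They do not cover randomized algorithms or methods that read the entries of a structured matrix. We have also not determined the optimal rate with double poles for the exponential on $(-\infty,0]$, which would be the counterpart of the rate $(9.28903\ldots)^{-m}$ of Gonchar and Rakhmanov [10].
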